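# THE LIMITS OF STRONG QUANTILE ELICITATION FROM DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sarker's infinite threshold scoring rule elicits the whole interval of α-quantiles of a distribution, but its guarantees for conditional quantiles cover only one point of that interval. We show that no method closes this gap in general. Every universally consistent quantile regressor fails to converge on some distribution with continuous conditional probabilities. For bounded labels and Euclidean features, observing a second label on a number of instances that tends to infinity makes the whole interval learnable.

We then study rates, assuming uniform features on a cube and a finite list of Hölder and margin exponents in $(0,1]$. Up to logarithms, we determine exactly which rates can be attained simultaneously. In one example, two families each have optimal rate $m^{-1/6}$, while their union has optimal rate $m^{-1/7}$. There is no such loss when one point of the interval suffices.

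## 1 Introduction

The α-quantiles of a distribution form a closed interval. Sarker [16] distinguishes *weak* elicitation, which asks for some point of the interval, from *strong* elicitation, which asks for all of it. The infinite threshold scoring rule is designed to do both [16, Theorems 4 and 5]. Once features are introduced, however, the consistency theorem and the regret bound [16, Theorems 9 and 10] are only weak. We ask how far these two results can be strengthened, by any scoring rule or algorithm.

We first consider consistency. We prove that a learner which is weakly consistent for all continuous conditional probabilities must, for one of them, swing forever between the two ends of the interval (Theorem 1). In particular, the usual conditional quantile function $\inf\{y: F(y\mid x)\ge\alpha\}$ has no universally consistent estimator. Instances with two labels let a learner measure its own error, and this removes the obstruction (Theorem 2).

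Our main quantitative result, Theorem 3, concerns uniform features with smoothness and margin exponents in $(0,1]$. When the exponents are known, weak and strong elicitation have the same rate up to logarithms. When they are only known to lie in a finite list, strong elicitation obeys one further constraint for each pair in the list. We compute these constraints and prove that there are no others.

Finally, we apply the first two arguments to multiclass classification. A bounded real-valued property of the class probabilities is universally learnable from single labels exactly when it is continuous. It is universally learnable from pairs of labels exactly when it is a pointwise limit of continuous properties (Theorem 4).

## 2 Background and Review of Literature

### 2.1 Weak and Strong Elicitation of Conditional Quantiles

Fix $\alpha\in(0,1)$. Let $(X,Y)$ have distribution $\mathcal D$ on $\mathbb R^d\times[0,1]$, and let $\mu$ be the law of $X$. Write
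$$G_y(x)=\mathbf P(Y\le y\mid X=x)-\alpha .$$
The conditional α-quantile is $Q(x)=[q_-(x),q_+(x)]$, where
$$q_-(x)=|\{y: G_y(x)<0\}|,\qquad q_+(x)=|\{y:G_y(x)\le 0\}|,$$
and $|\cdot|$ is Lebesgue measure on $[0,1]$.

A *learner* is a sequence of measurable, possibly randomized, rules. From $m$ independent examples it produces intervals $\widehat Q_m(x)=[\widehat q_-(x),\widehat q_+(x)]\subseteq[0,1]$, which may be single points.

**Definition 1** (Weak and Strong Error). Let $\|\widehat Q-Q\|=\int\max(|\widehat q_--q_-|,|\widehat q_+-q_+|)\,d\mu$, and set
$$\mathrm{er}^w_m(\mathcal D)=\mathbf E\max_{u\in\widehat Q_m(X)}\operatorname{dist}(u,Q(X)),\qquad \mathrm{er}^s_m(\mathcal D)=\mathbf E\|\widehat Q_m-Q\| .$$
The learner is *weakly* or *strongly consistent* for $\mathcal D$ if the corresponding error tends to $0$.

These names follow [16] and do not refer to modes of convergence. We always have $\mathrm{er}^w_m\le \mathrm{er}^s_m\le1$.

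**Example 1** (Binary Labels). Suppose $Y\in\{0,1\}$ and $\mathbf P(Y=0\mid X=x)=\alpha+g(x)$. Then $G_y=g$ for $0\le y<1$. The quantile is $\{0\}$ where $g>0$, is $\{1\}$ where $g<0$, and is $[0,1]$ where $g=0$.

### 2.2 Quantile Intervals from Thresholds

Our learners treat each threshold $y$ separately and then integrate, as in [10, 16]. Put $\operatorname{sign}0=0$ and $\operatorname{sign}_t z=\operatorname{sign}(z)\mathbf 1(|z|>t)$.

**Lemma 1.** Given measurable guesses $s_y(x)\in\{-1,0,1\}$, define $\widehat q_-(x)=|\{y:s_y(x)<0\}|$ and $\widehat q_+(x)=|\{y:s_y(x)\le0\}|$.

(a) $\|\widehat Q-Q\|\le\int_0^1\mu\{s_y\ne\operatorname{sign}G_y\}\,dy$.

(b) If $s$ never vanishes, then $\widehat Q(x)$ is a point within distance $|\{y:s_y(x)G_y(x)<0\}|$ of $Q(x)$.

(c) If $|\widehat z-z|\le t$, then $\operatorname{sign}_t\widehat z=\operatorname{sign}z$ unless $0<|z|\le2t$.

*Proof.* The measures of two sets differ by at most the measure of their symmetric difference, which gives (a). For (b), the reported point lies between $q_--|\{G<0,s>0\}|$ and $q_++|\{G>0,s<0\}|$. For (c), check the cases $z=0$ and $|z|>2t$. □

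### 2.3 Known Consistency Results

We use the following theorem of Stone [18]. There are nearest neighbor averages $\widehat\eta_m$ such that
$$\mathbf E\big(\widehat\eta_m(X)-\mathbf E[V\mid X]\big)^2\to0$$
for every distribution of $(X,V)$ with $X\in\mathbb R^d$ and $V$ bounded. Stone also deduced universal weak consistency for conditional quantiles.

Without features, Feldman and Tucker [6] showed that the sample quantile oscillates when the quantile is not unique, and that modified estimators recover the endpoints. Theorem 1 shows that no such modification exists once there are features. Its proof belongs to the tradition of diagonal arguments for slow rates [4] and for untestable properties of densities [5].

## 3 Consistency of Strong Quantile Elicitation

A *continuous model* is a distribution in which $X$ is uniform on $[0,1]$, the label set is finite, and the conditional law $\mathbf p_x$ is continuous in $x$.

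**Theorem 1.** Suppose a learner is weakly consistent for every continuous model with labels $\{0,1\}$, and let $0<\epsilon<1$. Then there are such a model and a set $Z$ with $\mu(Z)\ge1-\epsilon$ on which $Q=[0,1]$, such that
$$\liminf_m\mathbf E\int_Z\widehat q_+\,d\mu=0,\qquad\liminf_m\mathbf E\int_Z(1-\widehat q_-)\,d\mu=0 .$$

Thus $\limsup_m\mathrm{er}^s_m\ge1-\epsilon$, and no learner is strongly consistent for all continuous models. Nor can any selection from $Q$, such as an endpoint or the midpoint, be estimated consistently in $L^1$ for all of them. An estimator that did so would be both weakly consistent and convergent.

A *doubly labeled* example is a triple $(X,Y,Y')$ in which $X\sim\mu$ and, given $X$, the labels are independent draws from the conditional law.

**Theorem 2.** Let $k_m\to\infty$, however slowly. There is a learner which, given $m$ ordinary examples and $k_m$ further doubly labeled examples, is strongly consistent for every distribution on $\mathbb R^d\times[0,1]$.

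### 3.1 Proof of Theorem 1: Forced Oscillation

We prove a more general statement for later use. Let $\Delta_n$ be the probability simplex on $n$ labels. Let $\ell(\mathbf p,u)\in[0,1]$ be a measurable cost of reporting $u$ when the label has law $\mathbf p$.

**Lemma 2.** Suppose a learner's reports $h_m$ satisfy $\mathbf E\,\ell(\mathbf p_X,h_m(X))\to0$ for every continuous model on $n$ labels. Let $\mathbf p$ lie in the closure of each of the sets $\mathcal Q_1,\mathcal Q_2,\ldots\subseteq\Delta_n$, and let $0<\epsilon<1$. Then there are a continuous model, a set $Z$ with $\mu(Z)\ge1-\epsilon$ on which $\mathbf p_x=\mathbf p$, points $\mathbf q_i\in\mathcal Q_i$, and integers $m_1<m_2<\cdots$ such that
$$\mathbf E\int_Z\ell(\mathbf q_i,h_{m_i}(x))\,dx\to0 .$$

*Proof.* At each stage we perturb $\mathbf p$ and wait until the learner responds. We then compress the perturbation onto a small set without the learner noticing.

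Put $\delta_i=\epsilon2^{-i-1}$, $m_0=1$, $Z_0=[0,1]$ and $\mathbf p^0_x=\mathbf p$. Suppose $\mathbf p^{i-1}$ is continuous and equals $\mathbf p$ on $Z_{i-1}$, a finite union of closed intervals.

*Perturbation.* Choose a continuous $\chi:[0,1]\to[0,1]$ that vanishes outside $Z_{i-1}$ and equals $1$ on a finite union $Z'$ of closed intervals, with $\mu(Z_{i-1}\setminus Z')\le\delta_i$. Choose $\mathbf q_i\in\mathcal Q_i$ so close to $\mathbf p$ that, for all $0\le\lambda\le2/\delta_i$,
$$\mathbf p+\lambda(\mathbf q_i-\mathbf p)\in\Delta_n,\qquad\lambda\|\mathbf q_i-\mathbf p\|_1\le\delta_i/m_{i-1}.$$
This is possible even on the boundary of $\Delta_n$, since $\mathbf q_i-\mathbf p$ is nonnegative in every coordinate where $\mathbf p$ vanishes.

The continuous model $\widetilde{\mathbf p}_x=\mathbf p_x^{i-1}+\chi(x)(\mathbf q_i-\mathbf p)$ equals $\mathbf q_i$ on $Z'$. Hence there is an $m_i>m_{i-1}$ for which
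$$\Phi_i=\int_{Z'}\ell(\mathbf q_i,h_{m_i}(x))\,dx$$
has expectation less than $\delta_i$ under $\widetilde{\mathbf p}$. After averaging over the learner's randomness, $\Phi_i$ is a fixed $[0,1]$-valued function of the sample.

*Compression.* Let $\kappa$ be the continuous $1$-periodic function with one triangular peak of base $\delta_i$ and height $2/\delta_i$ in each period. Its mean is $1$. For a positive integer $J$, put
$$\mathbf p^i_x=\mathbf p_x^{i-1}+\chi(x)\,\kappa(Jx)\,(\mathbf q_i-\mathbf p).$$
As $J\to\infty$, the integral of $\mathbf p^i$ over each interval tends to that of $\widetilde{\mathbf p}$. So, for fixed labels $y_1,\ldots,y_{m_i}$, the integral of the sample density $\prod_k\mathbf p^i_{x_k}(y_k)$ over each box tends to that of $\prod_k\widetilde{\mathbf p}_{x_k}(y_k)$.

These densities are bounded by $1$, and indicators of boxes span a dense subspace of $L^1$. The expectations of $\Phi_i$ therefore converge too. Fix $J$ so large that $\mathbf E\Phi_i<\delta_i$ under $\mathbf p^i$. Set $Z_i=Z'\cap\{x:\kappa(Jx)=0\}$. Then $\mathbf p^i=\mathbf p$ on $Z_i$, and $\mu(Z_{i-1}\setminus Z_i)\le2\delta_i$.

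*The limit.* The models $\mathbf p^i$ converge uniformly to a continuous model, which equals $\mathbf p$ on $Z=\bigcap_iZ_i$. We have $\mu(Z)\ge1-\epsilon$. The limit is uniformly within $\sum_{j>i}\delta_j/m_i=\delta_i/m_i$ of $\mathbf p^i$, so their samples of size $m_i$ are within total variation $\delta_i$. Thus $\mathbf E\Phi_i\le2\delta_i$ under the limit, and the integral over $Z$ is at most $\Phi_i$. □

To obtain Theorem 1, let $\ell$ be the pointwise weak error, and let $\mathbf p$ give mass $\alpha$ to the label $0$. Let $\mathcal Q_i$ consist of the laws that give this label mass greater than $\alpha$ for odd $i$, and less than $\alpha$ for even $i$. By Example 1, the two costs are $\widehat q_+$ and $1-\widehat q_-$. □

### 3.2 Proof of Theorem 2: A Second Label

Apply Stone's estimator to $\mathbf 1(Y\le y)$ on the ordinary examples, obtaining $\widehat F_y(x)\in[0,1]$. By dominated convergence in $y$, the error
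$$e=\int_0^1\!\!\int(\widehat F_y-\alpha-G_y)^2\,d\mu\,dy$$
satisfies $\mathbf Ee\to0$. Given the ordinary examples, each doubly labeled example provides an unbiased estimate of $e$ that is bounded by $1$:
$$\int_0^1\big(\widehat F_y(X)-\mathbf 1(Y\le y)\big)\big(\widehat F_y(X)-\mathbf 1(Y'\le y)\big)\,dy .$$
Pairs of labels are used to measure variance and model error in this way in [3, 9].

Let $\widehat e$ be the average of the $k_m$ estimates, and put $t=(|\widehat e|+k_m^{-1/4})^{1/4}$. By Chebyshev's inequality, with probability at least $1-k_m^{-1/2}$,
$$e\le t^4\le e+2k_m^{-1/4}.$$
In particular, $t\to0$ in probability. Use the guesses $s_y=\operatorname{sign}_t(\widehat F_y-\alpha)$. When $e\le t^4$, Lemma 1 and Markov's inequality give
$$\|\widehat Q-Q\|\le t^2+\int_0^1\mu\{0<|G_y|\le2t\}\,dy .$$
The right side tends to $0$ with $t$. The left side is bounded, so its expectation tends to $0$. □

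## 4 Optimal Rates for Conditional Quantile Elicitation

### 4.1 Setting

We return to one label per instance. Let $\mu$ be uniform on $[0,1]^d$, and fix $L\ge2d$.

**Definition 2** (Smoothness and Margin). For $\beta,\gamma\in(0,1]$, the family $\mathcal P(\beta,\gamma)$ consists of the distributions such that, for all $x,x',y$ and all $z>0$,
$$|G_y(x)-G_y(x')|\le L\|x-x'\|_\infty^\beta,\qquad\int_0^1\mu\{0<|G_y|\le z\}\,dy\le Lz^\gamma .$$

The margin condition does not restrict the length of the quantile interval. It holds with $\gamma=1/(q-1)$ and a suitable $L$ when the conditional quantiles have type $q\ge2$ in the sense of [17], with constants uniform in $x$.

Fix finitely many families $\mathcal P_i=\mathcal P(\beta_i,\gamma_i)$. The learner knows this list, but not which family contains $\mathcal D$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\alpha,d,L$ and the list.

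### 4.2 Review of Literature

Audibert and Tsybakov [1] determined classification rates under smoothness and margin conditions, and Lecué [12] studied simultaneous adaptation to both. Excess classification risk assigns no cost to ties, so these results correspond to weak elicitation.

The closest result to strong elicitation is that of Rigollet and Vert [14] on density level sets with flat parts. They obtain the exponent $\beta\gamma/(2\beta+d)$ using an offset that depends on $\beta$. We show what is lost when the exponents are unknown. Terms that involve a pair of parameter sets are known to arise for linear functionals [2], but to our knowledge the pairwise exponent below is new.

We use several established techniques: Assouad's method [19], χ² bounds for mixtures [8], quadratic estimates of an estimator's error [15], Lepskii's selection rule [13], and the median trick in a metric space [7].

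### 4.3 Theoretical Results

Put $\nu_i=2+d/\beta_i$, and define $\rho_i$ and $\sigma_{ij}$ by
$$\rho_i=\frac{\gamma_i}{\nu_i},\qquad\frac2{\sigma_{ij}}=\frac{2+\gamma_j}{\gamma_j}+\frac{\nu_i(1+\gamma_j)}{\gamma_j(1+\gamma_i)} .\tag{1}$$
The last expression decreases in $\gamma_j$, and $2+\gamma_i\le\nu_i$. Hence
$$\gamma_j\ge\gamma_i\quad\Longrightarrow\quad\sigma_{ij}\ge\rho_i .\tag{2}$$

For comparison, we first record the weak rates, which follow from standard arguments.

**Proposition 1** (Weak Rates). In the setting of Section 4.1, one learner satisfies $\sup_{\mathcal P_i}\mathrm{er}^w_m\lesssim(\log m/m)^{\rho_i}$ for all $i$. Every learner satisfies $\sup_{\mathcal P_i}\mathrm{er}^w_m\gtrsim m^{-\rho_i}$ for large $m$.

**Theorem 3** (Strong Rates). In the setting of Section 4.1, suppose positive numbers $a_i$ satisfy
$$a_i\le\rho_i\quad\text{and}\quad\min(a_i,a_j)\le\sigma_{ij}\qquad\text{for all }i,j.\tag{3}$$
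Then one learner satisfies $\sup_{\mathcal P_i}\mathrm{er}^s_m\lesssim(\log^2m/m)^{a_i}$ for all $i$. Conversely, for large $m$, every learner satisfies
$$\sup_{\mathcal P_i}\mathrm{er}^s_m\gtrsim m^{-\rho_i},\qquad\sup_{\mathcal P_i\cup\mathcal P_j}\mathrm{er}^s_m\gtrsim m^{-\sigma_{ij}} .\tag{4}$$
Thus the rates $m^{-a_i+o(1)}$ are simultaneously attainable if and only if (3) holds.

**Example 2.** Let $d=1$ and $k\ge2$, and take $\mathcal P_1=\mathcal P(\frac1{3k-2},1)$ and $\mathcal P_2=\mathcal P(1,\frac1k)$. Then
$$\rho_1=\rho_2=\frac1{3k},\qquad\sigma_{12}=\frac4{(3k+1)(k+2)} .$$
For $k=2$, up to logarithms, each family has strong rate $m^{-1/6}$ and their union has strong rate $m^{-1/7}$. As $k$ grows, the exponent of the union becomes an arbitrarily small fraction of the exponent of either family.

*Remark.* If all the $\gamma_i$ agree, then (2) shows that $a_i=\rho_i$ satisfies (3). The same is true if all the $\beta_i$ agree, since (1) then gives $\sigma_{ij}\ge\rho_j$ whenever $\gamma_j\le\gamma_i$. A polynomial loss therefore requires both exponents to be unknown.

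#### 4.3.1 Proof of Proposition 1: Weak Rates

We say a function is β-Hölder if it is so with constant $L$.

**Lemma 3** (Histograms). Let $0<z\le1$ and $Nz^{2+d/\beta}\gtrsim1$. Partition $[0,1]^d$ into equal cubes of volume $\asymp z^{d/\beta}$, on each of which every β-Hölder function varies by at most $z/2$. For fixed $y$, $O(N\log N)$ examples give a $[-1,1]$-valued function that is constant on each cube and, with probability at least $1-1/N$, is within $z/2$ of the average of $G_y$ on every cube.

We call this function the $(\beta,z)$-histogram. The lemma assumes no smoothness. If $G_y$ is β-Hölder, then on the same event the histogram is uniformly within $z$ of $G_y$.

*Proof.* On a cube $C$ of volume $v$, average $(\mathbf 1(Y\le y)-\alpha)\mathbf 1_C(X)/v$ over $M$ examples, and clip to $[-1,1]$. Bernstein's inequality bounds the failure probability by $2e^{-cMvz^2}$. Since $vz^2\gtrsim1/N$ and there are $O(N)$ cubes, a union bound finishes the proof. □

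*Upper bound.* Order the list by increasing $\beta_i$. Take $N\asymp m/\log m$ and $z_i=N^{-1/\nu_i}$. For each $y$, form the $(\beta_i,z_i)$-histograms $\widehat g_i$. At $x$, guess the sign of the first $\widehat g_i(x)$ with $|\widehat g_i(x)|>z_i$, or guess $1$ if there is none.

If $\mathcal D\in\mathcal P_k$, then with probability $1-O(1/N)$ we have $\|\widehat g_i-G_y\|_\infty\le z_i$ for all $i\le k$. The guess is then correct wherever $|G_y|>2z_k$. By Lemma 1(b), the weak error is $O(z_k^{\gamma_k}+1/N)$.

*Lower bound.* Drop the index $i$, and use binary labels as in Example 1. Let $w$ be the reciprocal of an integer, and choose $\lfloor w^{\beta\gamma-d}\rfloor$ grid cubes of side $w$. On a chosen cube with center $x^0$, set
$$g(x)=\pm w^{\beta-1}\big(w/2-\|x-x^0\|_\infty\big),$$
with an independent uniform sign for each cube. Set $g=0$ elsewhere. This function has Hölder constant at most $1$, and
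$$\mu\{0<|g|\le z\}\le w^{\beta\gamma}\min(1,2dz/w^\beta)\le2dz^\gamma .$$
So the distribution lies in the family.

Changing one sign gives sample laws with Kullback–Leibler divergence $O(mw^{2\beta+d})$. Take $w\asymp m^{-1/(2\beta+d)}$ small enough that their total variation is at most $1/2$. At each interior point of the changed cube, the two weak errors $\widehat q_+$ and $1-\widehat q_-$ sum to at least $1$. Each chosen cube thus contributes at least $w^d/4$ to the average error. The total is at least $w^{\beta\gamma}/8\asymp m^{-\rho}$. □

#### 4.3.2 Proof of Theorem 3: The Lower Bound

The first bound in (4) follows from Proposition 1. For the second, write $(i,j)=(1,2)$ and $\sigma=\sigma_{12}$. We may assume $\sigma<\min(\rho_1,\rho_2)$, since otherwise the first bound implies it. By (2), this forces $\gamma_2<\gamma_1$.

We use binary labels, and compare a low ramp with a random field of sparse spikes that has the same mean. For a small constant $c>0$, put
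$$A=cm^{-\sigma},\qquad t=A^{1/\gamma_2},\qquad h=(tA)^{1/(1+\gamma_1)} .$$
By (1) and our assumptions,
$$t/h\to0,\qquad m^2h^{\nu_1}t^2A=c^{2/\sigma},\qquad mt^2A\ge mt^{\nu_2}\to\infty .\tag{5}$$
Let $w\in[h^{1/\beta_1},2h^{1/\beta_1}]$ be the reciprocal of an integer. Then $w\le2h^{\gamma_1}=2At/h=o(A)$. Let $b$ be the largest multiple of $w$ not exceeding $A/(10(d+1))$, so that $b\asymp A$.

*The ramp.* Put $g_0(x)=(t/A)(b-x_1)_+$. It is $1$-Lipschitz because $t\le A$, and
$$\mu\{0<g_0\le z\}\le A\min(1,z/t)\le z^{\gamma_2}.$$
So $g_0$ defines a member of $\mathcal P_2$.

*The spikes.* Divide each grid cube of side $w$ into $d!$ simplices according to the order of its local coordinates. For each grid vertex $x^j$, let $\varphi_j$ be the piecewise affine function equal to $1$ at $x^j$ and $0$ at the other vertices. These functions sum to $1$, and at most $d+1$ of them are nonzero at any point. Since $g_0$ is affine on every grid cube, $g_0=\sum_jg_0(x^j)\varphi_j$.

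Let the $\omega_j$ be independent Bernoulli variables with means $\pi_j=g_0(x^j)/h\le\pi:=t/h$. Put
$$g_\omega=h\sum_j\omega_j\varphi_j .$$
This function takes values in $[0,h]$, and its partial derivatives on each simplex are bounded by $h/w$. Its $\beta_1$-Hölder constant is therefore at most $d$.

The function $g_\omega$ vanishes where $x_1\ge b$, and $\mathbf E\,\mu\{g_\omega>0\}\le(d+1)b\pi$. By Markov's inequality, with probability at least $0.9$,
$$\mu\{g_\omega>0\}\le At/h=h^{\gamma_1}.\tag{6}$$
On a simplex with a vertex satisfying $\omega_j=1$, we have $g_\omega\ge h\varphi_j$. The fraction of that simplex on which $\varphi_j\le r\le1$ is $1-(1-r)^d\le dr$. Hence (6) implies
$$\mu\{0<g_\omega\le z\}\le h^{\gamma_1}\min(1,dz/h)\le dz^{\gamma_1},$$
so $g_\omega$ defines a member of $\mathcal P_1$.

For large $m$, (6) also gives $\mu\{g_\omega>0\}\le b/2$. Where $g_0>0=g_\omega$, the two quantiles are $\{0\}$ and $[0,1]$. The quantile functions thus satisfy $\|Q_\omega-Q_0\|\ge b/2$.

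*Indistinguishability.* Let $P_0$ be the sample law under $g_0$, and let $\overline P$ be the mixture of the sample laws under $g_\omega$. Put $\xi_j=\omega_j-\pi_j$, let $\xi'$ be an independent copy of $\xi$, and define
$$M_{jk}=mh^2\int\frac{\varphi_j\varphi_k}{(\alpha+g_0)(1-\alpha-g_0)}\,d\mu .$$
Expanding the squared likelihood ratio gives
$$1+\chi^2(\overline P,P_0)=\mathbf E\big(1+\xi^\top M\xi'/m\big)^m\le\mathbf E\exp(\xi^\top M\xi').$$

The matrix $M$ is symmetric with nonnegative entries. Its largest row sum $\theta$ satisfies $\theta\lesssim mh^2w^d\asymp mh^{\nu_1}$, which tends to $0$ by (5). So for large $m$ we have $\|M\xi'\|_\infty\le\theta\le1$ and $\|M\xi'\|_2\le\theta\|\xi'\|_2$.

The inequalities $e^r\le1+r+r^2$ on $[-1,1]$ and $e^r\le1+2r$ on $[0,1]$ give, on the same ranges,
$$\mathbf Ee^{r\xi_j}\le e^{\pi r^2},\qquad\mathbf Ee^{r\xi_j^2}\le e^{2\pi r}.$$
Let $K\lesssim Aw^{-d}$ count the vertices with $\pi_j>0$. Averaging first over $\xi$ and then over $\xi'$ yields
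$$\mathbf E\exp(\xi^\top M\xi')\le\mathbf E\exp(\pi\theta^2\|\xi'\|_2^2)\le\exp(2K\pi^2\theta^2).$$
Finally, $K\pi^2\theta^2\lesssim m^2At^2h^2w^d\lesssim c^{2/\sigma}$, with constants independent of $c$. For small $c$, the total variation between $\overline P$ and $P_0$ is therefore at most $0.1$. Conditioning $\omega$ on (6) raises this to at most $0.2$.

Test between the two hypotheses by asking whether $\|\widehat Q-Q_0\|<b/4$. The two error probabilities sum to at least $0.8$, and either error entails an estimation error of at least $b/4$. Some member of $\mathcal P_1\cup\mathcal P_2$ therefore has $\mathrm{er}^s_m\ge b/10\gtrsim m^{-\sigma}$. □

#### 4.3.3 Proof of Theorem 3: Two Families

**Lemma 4.** Suppose $\gamma_2\le\gamma_1$, and let $a=\min(\rho_1,\rho_2,\sigma_{12})$. From $O(N\log N)$ examples, one can attain strong error $O(N^{-a})$ on $\mathcal P_1\cup\mathcal P_2$.

*Proof.* We may assume $\beta_1\le\beta_2$. Otherwise $\mathcal P_1\subseteq\mathcal P_2$, and we use the pair $(\mathcal P_2,\mathcal P_2)$, whose exponent is $\rho_2$ by (2). Put
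$$A=N^{-a},\qquad u=A^{1/\gamma_1},\qquad t=A^{1/\gamma_2},\qquad h=(tA)^{1/(1+\gamma_1)} .$$
Then $t\le h\le u\le1$, and the choice of $a$ gives
$$Nu^{\nu_1}\ge1,\qquad Nt^2A\ge Nt^{\nu_2}\ge1,\qquad N^2h^{\nu_1}t^2A\ge1 .\tag{7}$$
Fix $y$, and write $g=G_y$ and $S_z=\{0<|g|\le z\}$. We will use the same sample for every $y$.

*Two candidates.* On part of the sample, form the $(\beta_1,u)$-histogram $\widehat g_1$ and the $(\beta_2,t/20)$-histogram $\widehat g_2$. The candidate guesses are
$$s^{(1)}=\operatorname{sign}_u\widehat g_1,\qquad s^{(2)}=\operatorname{sign}_t\widehat g_2 .$$
Let $B=\{t<|\widehat g_2|\le3u\}$. This is the region where a ramp might be confused with spikes.

*A test for spikes.* Subdivide the cubes of $\widehat g_2$ into equal cells on which $\beta_1$-Hölder functions vary by at most $h/4$. These cells can be given volume $v\asymp\min(h^{d/\beta_1},t^{d/\beta_2})$. Let $\overline g$ be the cellwise average of $g$, and put
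$$f=(\overline g-\widehat g_2)\mathbf 1_B,\qquad T=\int f^2\,d\mu,\qquad\tau=ht\,\mu(B).$$
We claim that if $\mu(B)\ge A$, then $O(N\log N)$ fresh examples give an estimate $\widehat T$ satisfying
$$|\widehat T-T|\le(T+\tau)/1000\tag{8}$$
with probability at least $1-1/N$.

For a fresh example, put $R=(\mathbf 1(Y\le y)-\alpha-\widehat g_2(X))\mathbf 1_B(X)$, so that $|R|\le2$. For two examples, consider the kernel
$$v^{-1}RR'\,\mathbf 1(X\text{ and }X'\text{ share a cell}).$$
Its mean is $T$, and its second moment is at most $16\mu(B)/v$. Its conditional mean given the first example is $Rf(X)$, which has second moment at most $4T$. Its average over all pairs in a batch of $CN$ examples therefore has variance
$$O\!\left(\frac T{CN}+\frac{\mu(B)}{C^2N^2v}\right).$$

By (7), $N\tau\ge Nt^2A\ge1$. Also $N^2vh^2t^2A\gtrsim1$. For $v\asymp h^{d/\beta_1}$ this is the last inequality in (7), and for $v\asymp t^{d/\beta_2}$ it follows from $(Nt^{\nu_2})(Nh^2A)\ge1$. The variance is thus $O((T+\tau)^2/C)$. For a large constant $C$, one batch satisfies (8) with probability at least $3/4$. Taking the median of $O(\log N)$ batches proves the claim.

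*The decision.* Use $s^{(1)}$ if $\|\widehat g_1-\widehat g_2\|_\infty>2u$, or if both $\mu(B)\ge A$ and $\widehat T>\tau/200$. Otherwise use $s^{(2)}$.

Outside an event of probability $3/N$, the guarantee of Lemma 3 holds for both histograms, and (8) holds whenever $\mu(B)\ge A$. We work outside that event. In both families $g$ is $\beta_1$-Hölder, so $\|\widehat g_1-g\|_\infty\le u$.

**Case 1:** $\mathcal D\in\mathcal P_2$.

Here $\|\widehat g_2-g\|_\infty\le t/20$. Thus $\|\widehat g_1-\widehat g_2\|_\infty\le2u$ and $T\le t^2\mu(B)/400\le\tau/400$. By (8), the learner uses $s^{(2)}$. It errs only on $S_{2t}$, and $\int_0^1\mu(S_{2t})\,dy\le2LA$.

**Case 2:** $\mathcal D\in\mathcal P_1$.

Define the nonrandom quantity $\Lambda_y=\mu(S_{6u})+(h/t)\mu(S_h)$. The margin condition gives $\int_0^1\Lambda_y\,dy\le7LA$. If the learner uses $s^{(1)}$, it errs only on $S_{2u}$, which has measure at most $\Lambda_y$.

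Suppose it uses $s^{(2)}$. Then $\|\widehat g_2-g\|_\infty\le3u$. The guess is correct where $|\widehat g_2|>3u$. Where $|\widehat g_2|\le t$, the guess is $0$ and $|g|\le4u$. So all errors lie in $B\cup S_{4u}$, and it remains to bound $\mu(B)$.

Note that $|g|\le6u$ on $B$. Split $B$ into $B_1=B\cap\{|\widehat g_2|>h/2\}$ and $B_2=B\setminus B_1$. On $B_1\setminus S_{6u}$ we have $g=0$, so $|\overline g|\le h/4$ and $|f|\ge h/4$. Since $h\ge t$,
$$\int_{B_1}f^2\,d\mu\ge\frac{ht}{16}\big(\mu(B_1)-\mu(S_{6u})\big).$$

The set $B_2$ is a union of cubes of $\widehat g_2$. On each of them, the average of $g$ has absolute value at least $t/2$, so $\int_{B_2}|g|\,d\mu\ge t\mu(B_2)/2$. At points of $B_2$ where $|g|>h$, we have $|f|\ge|g|-3h/4\ge|g|/4$, and hence $f^2\ge h|g|/16$. Therefore
$$\int_{B_2}f^2\,d\mu\ge\frac h{16}\left(\frac t2\,\mu(B_2)-h\,\mu(S_h)\right).$$

Adding the two bounds gives $T\ge\frac{ht}{16}(\mu(B)/2-\Lambda_y)$. If $\mu(B)\ge\max(A,4\Lambda_y)$, then $T\ge\tau/64$, and (8) gives $\widehat T>\tau/200$. This contradicts the use of $s^{(2)}$. The errors therefore have measure at most $A+5\Lambda_y$.

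In both cases, take expectations, integrate over $y$, and apply Lemma 1(a). The strong error is $O(A+1/N)=O(A)$. □

#### 4.3.4 Proof of Theorem 3: Finitely Many Families

Assume (3). For each unordered pair $\{i,j\}$, including $i=j$, Lemma 4 gives a learner with exponent at least $\min(a_i,a_j)$ on $\mathcal P_i\cup\mathcal P_j$.

Run this learner on $\Theta(\log m)$ disjoint subsamples of equal size, and let $r$ be four times its error bound. By the Markov and Hoeffding inequalities, with probability at least $1-1/m$ more than half of the outputs are within $r$ of $Q$. Select an output that is within $2r$ of more than half of the outputs. It is then within $3r$ of $Q$. The learner can evaluate these distances because $\mu$ is known.

Put $R_i=C(\log^2m/m)^{a_i}$ for a large constant $C$. We now have estimates $\widehat Q_{ij}=\widehat Q_{ji}$ such that, if $\mathcal D\in\mathcal P_k$, then with probability $1-O(1/m)$,
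$$\|\widehat Q_{kj}-Q\|\le\max(R_k,R_j)\quad\text{for all }j.\tag{9}$$
Call $i$ *admissible* if $\|\widehat Q_{ii}-\widehat Q_{ij}\|\le2\max(R_i,R_j)$ for all $j$. Output $\widehat Q_{ii}$ for an admissible $i$ with the smallest $R_i$. Whenever a selection has no valid choice, choose arbitrarily.

Under (9), the index $k$ is admissible, so $R_i\le R_k$. Hence
$$\|\widehat Q_{ii}-Q\|\le\|\widehat Q_{ii}-\widehat Q_{ik}\|+\|\widehat Q_{ik}-Q\|\le3R_k .$$
The expected error is at most $3R_k+O(1/m)=O(R_k)$. □

## 5 Application to Multiclass Classification

### 5.1 Setting

Let the labels be $1,\ldots,n$, where $n\ge2$. A Borel property $\Gamma:\Delta_n\to[0,1]$ is *universally learnable* if some learner with reports in $[0,1]$ satisfies $\mathbf E|h_m(X)-\Gamma(\mathbf p_X)|\to0$ for every distribution on $\mathbb R^d\times\{1,\ldots,n\}$. Continuous models are included by identifying $[0,1]$ with a segment.

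### 5.2 Review of Literature

Without features, the connection between consistent estimation and pointwise limits of continuous functions goes back to Le Cam and Schwartz [11]. We show that features shrink this collection to the continuous properties, and that a second label restores it.

### 5.3 Theoretical Results

**Theorem 4.**

(a) Suppose a classifier's excess 0-1 risk tends to $0$ for every continuous model, and let $0<\epsilon<1$. Then there are a continuous model and a set $Z$ with $\mu(Z)\ge1-\epsilon$ such that $\limsup_m\mathbf P(h_m(X)=y\mid X\in Z)=1$ for every label $y$.

(b) $\Gamma$ is universally learnable from ordinary examples if and only if it is continuous.

(c) $\Gamma$ is universally learnable from doubly labeled examples if and only if it is a pointwise limit of continuous functions. This condition remains necessary for any finite number of labels per instance.

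*Proof.* (a) Take $\ell(\mathbf p,y)=\mathbf 1(y\notin\operatorname{argmax}\mathbf p)$. Let $\delta(x)>0$ be the smallest regret of a suboptimal label at $x$, with $\delta(x)=1$ if there is none. For each $z>0$, the expected cost is at most $\mu\{\delta\le z\}$ plus $1/z$ times the excess risk. It therefore tends to $0$. Apply Lemma 2 with $\mathbf p$ uniform, letting $\mathcal Q_i$ consist of the laws whose unique mode is congruent to $i$ modulo $n$.

(b) If $\Gamma$ is continuous, apply it to Stone's estimate $\widehat{\mathbf p}$ of the class probabilities. If $\Gamma$ is discontinuous at $\mathbf p$, then for some $c>0$ the set $\mathcal Q=\{\mathbf q:|\Gamma(\mathbf q)-\Gamma(\mathbf p)|\ge c\}$ has $\mathbf p$ in its closure. Given a consistent learner, apply Lemma 2 with $\mathcal Q_i=\mathcal Q$, $\epsilon=1/2$ and $\ell(\mathbf q,u)=|u-\Gamma(\mathbf q)|$. On the resulting model, the error at sample size $m_i$ is at least $c/2-o(1)$, a contradiction.

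(c) If $\mathbf p_x=\mathbf p$ for all $x$ and $\mu$ is fixed, then $\mathbf Eh_m(X)$ is a polynomial in $\mathbf p$, for any finite number of labels. For a consistent learner these polynomials converge to $\Gamma(\mathbf p)$, which proves necessity.

Conversely, let $\Gamma=\lim_k\Gamma_k$ with each $\Gamma_k$ continuous. By uniform approximation, clipping and repetition of terms, we may assume that $\Gamma_k$ is $k$-Lipschitz with values in $[0,1]$. Compute $\widehat{\mathbf p}$ on half of the sample, and put $e=\int\|\widehat{\mathbf p}_x-\mathbf p_x\|_2^2\,d\mu$. On the other half, $\langle\widehat{\mathbf p}_X-\mathbf e_Y,\widehat{\mathbf p}_X-\mathbf e_{Y'}\rangle$ is a bounded unbiased estimate of $e$, where $\mathbf e_y$ is the $y$th basis vector.

As in Section 3.2, we obtain $t>0$ such that $t\to0$ in probability and $e\le t^4$ with probability tending to $1$. Report $\Gamma_k(\widehat{\mathbf p}_x)$ with $k=\lceil1/t\rceil$. When $e\le t^4$, the $L^1(\mu)$ error is at most
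$$kt^2+\int|\Gamma_k(\mathbf p_x)-\Gamma(\mathbf p_x)|\,d\mu .$$
This tends to $0$ with $t$. The error is bounded, so its expectation tends to $0$. □

For example, the indicator that a given label is a mode, and the indicator that it has positive probability, are both discontinuous limits of continuous functions. Each is universally learnable with two labels per instance, and neither is with one.

## 6 Conclusions

Strong elicitation of a single distribution does not yield universal learning of conditional quantile intervals. The restriction to weak consistency in [16] is necessary for every method that sees one label per instance, and a second label removes it. Under the assumptions of Section 4.1, condition (3) describes the attainable strong rates completely, up to logarithms. We have not determined the exact logarithmic factors, or the rates for exponents greater than one or for an unknown feature distribution.

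## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2), 2007.

[2] T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32(2), 2004.

[3] S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. In *Conference on Learning Theory*, 2017.

[4] L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 4(2), 1982.

[5] L. Devroye and G. Lugosi. Almost sure classification of densities. *Journal of Nonparametric Statistics*, 14(6), 2002.

[6] D. Feldman and H. G. Tucker. Estimation of non-unique quantiles. *Annals of Mathematical Statistics*, 37(2), 1966.

[7] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17, 2016.

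[8] Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[9] D. D. Johnson, D. Tarlow, D. Duvenaud, and C. J. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. In *International Conference on Machine Learning*, 2024.

[10] J. Langford, R. Oliveira, and B. Zadrozny. Predicting conditional quantiles via reduction to classification. In *Uncertainty in Artificial Intelligence*, 2006. arXiv:1206.6860.

[11] L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 31(1), 1960.

[12] G. Lecué. Simultaneous adaptation to the margin and to complexity in classification. *Annals of Statistics*, 35(4), 2007.

[13] O. V. Lepskii. Asymptotically minimax adaptive estimation I. *Theory of Probability and Its Applications*, 36(4), 1991.

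[14] P. Rigollet and R. Vert. Optimal rates for plug-in estimators of density level sets. *Bernoulli*, 15(4), 2009.

[15] J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 34(1), 2006.

[16] A. K. Sarker. *A Unified Framework for Quantile Elicitation with Applications*. Master's thesis, University of Pennsylvania, 2019.

[17] I. Steinwart and A. Christmann. Estimating conditional quantiles with the help of the pinball loss. *Bernoulli*, 17(1), 2011.

[18] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5(4), 1977.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
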